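# Distributional Observability of Stochastic Systems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic system is distributionally observable when the law of its output determines the law of its initial state. For linear systems with additive Gaussian noise, Kalman's rank test decides this property. We show that no algorithm can replace this test when the noise enters multiplicatively. We first consider linear systems on $\mathbb R^n$ with one scalar multiplicative Gaussian noise and one output. It is undecidable whether two fixed initial distributions are ever distinguished, and no computable function of $n$ bounds the horizon required. We then prove that observability itself is undecidable in two classes. The first consists of linear systems with Gaussian multiplicative and additive noise in which some coordinates are angles, observed for a single step. The second consists of uniformly elliptic diffusions on a torus, with trigonometric polynomial coefficients and white-noise observations. Both results hold in a fixed dimension, and for systems whose initial states are all pairwise distinguishable.

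## I. Introduction

Observability expresses that the output of a system carries enough information to recover its initial condition. Much of its usefulness comes from the fact that it can be checked. A rank computation suffices for linear systems, and computer algebra suffices for deterministic polynomial systems [1]. These tests also tell us how long an output record must be.

For stochastic systems, a natural approach is to compare the laws of output trajectories [2], [3]. Massiani et al. [3] call the resulting notions *distributional distinguishability* and *distributional observability*. They show that Kalman's test remains valid for linear systems with additive noise, and they give a statistical test that detects distinguishability over a chosen horizon. They also observe that process noise can change the classes of indistinguishability in other systems. This leaves two questions. Which criterion takes the place of Kalman's? And how long must an experiment be before longer ones reveal nothing new?

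We prove that neither question has a computable answer. Our main construction concerns

$$X_{t+1}=(A+\eta_tN)X_t,\qquad Y_t=CX_t+\epsilon_t,$$

with scalar Gaussian white noises $\eta$ and $\epsilon$. This model has no switching, thresholds, or discrete randomness. Nevertheless, the halting problem reduces to the distinguishability of two fixed initial distributions (Theorem 1), and no computable horizon is sufficient (Corollary 1). With a second, slightly non-Gaussian noise, the undecidability extends to initial states (Corollary 2). The computation takes place in the Fourier coefficients of the output law. Multiplication by Gaussian quaternions imposes exact integer constraints on the coefficients that survive.

We then turn to observability over all initial distributions. For a class of linear systems with angular coordinates, we characterize it by a rank condition at every point of a lattice, and show that this condition is undecidable (Theorem 2). Finally, we prove undecidability for uniformly elliptic diffusions on a torus (Theorem 3). Van Handel [2, Remark 1.3] asked for verifiable sufficient conditions for observability of such hidden Markov models. Theorem 3 shows that every algorithmically verifiable sufficient condition misses some observable diffusion.

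### A. Related Work

To our knowledge, these are the first undecidability results for distributional observability in the above classes.

*1) Stochastic Observability:* Van Handel [2] defines observability through output laws and relates it to filter stability. Kim and Mehta [4] characterize it by duality, through the smallest function space that contains the constants and is invariant under the generator and under multiplication by the sensor. We use this space in Section IV-C. Linear systems with multiplicative noise also have mean-square notions of observability, which admit algebraic tests [5], [6]. These notions do not compare entire laws.

*2) Deciding Observability:* Equality of output laws is decidable in polynomial time for finite-state hidden Markov models [7], including large classes with continuous observations [8]. On the negative side, piecewise-linear and hybrid systems can simulate Turing machines, which makes many of their properties undecidable [9], [10]. For those systems the difficulty is already present without noise. Müllner et al. [11] study the related problem of computing the strongest moment invariant of a probabilistic loop. They prove uncomputability when branching is allowed, and Skolem-hardness for polynomial loops without it.

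*3) Harmonic Analysis and Undecidability:* Fourier analysis of random products in compact groups goes back to Kawada and Itô [12]. Vanishing products of operators underlie the undecidability result of Eisert et al. [13] for quantum measurements, where discrete outcomes select the factors. Encoding a Diophantine equation in the coefficients of a differential operator is a classical idea [14]. Section IV adapts it to operators that must preserve positivity and mass.

### B. Notations

We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The quaternions $\mathbb H\cong\mathbb R^4$ have basis $1,\mathrm i,\mathrm j,\mathrm{ij}$ and contain $\mathbb C=\operatorname{span}(1,\mathrm i)$. Their unit sphere $S^3$ is a group, and $|qq'|=|q||q'|$. The *direction* of $q\ne0$ is $q/|q|$. A standard Gaussian in a subspace of $\mathbb H$ has independent $\mathcal N(0,1)$ coordinates. A law is *symmetric* if it is invariant under $x\mapsto-x$.

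## II. Distinguishability and Its Decision Problems

Consider a system

$$X_{t+1}=F(X_t,\eta_t),\qquad Y_t=H(X_t,\epsilon_t),$$

whose noise is independent of $X_0\sim\mu$. Its *nominal* system is obtained by setting the noise to zero. Let $\mathbb P_\mu^T$ be the law of $(Y_0,\dots,Y_T)$. In continuous time, it is the law of $(Y_t)_{0\le t\le T}$.

**Definition 1** ([2], [3])**.** Two initial distributions $\mu,\nu$ are *distinguishable in time $T$* if $\mathbb P_\mu^T\neq\mathbb P_\nu^T$. They are *distinguishable* if this holds for some $T$. The system is *distributionally observable in time $T$* if $\mu\mapsto\mathbb P^T_\mu$ is injective. Initial states are identified with Dirac measures.

Adding independent Gaussian noise to the output affects none of these properties. Indeed, it multiplies the characteristic functions of the output by a factor that never vanishes; see also [3, Example 1].

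**Definition 2.** A property *cannot be certified* on a class of finitely described systems if the set of systems that have it is not recursively enumerable.

This means that an algorithm accepting only systems with the property must fail to accept some of them, however long it runs. In particular, the property is undecidable.

## III. Distinguishability Under Multiplicative Noise

We study the system

$$X_{t+1}=(A+\eta_tN)X_t,\qquad Y_t=CX_t+\epsilon_t,\qquad X_0=(\xi,1,0,\dots,0)\in\mathbb R^n.\tag{1}$$

Here $\xi\in\mathbb R^4$, and the $\eta_t,\epsilon_t$ are independent $\mathcal N(0,1)$ variables, independent of $\xi$. We identify the initial distribution with the law of $\xi$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^4$, and define the symmetric laws

$$\mu_{\rm a}(\mathrm dx)=x_1^2\,\gamma(\mathrm dx),\qquad \mu_{\rm b}(\mathrm dx)=x_2^2\,\gamma(\mathrm dx).$$

**Theorem 1.** *From a Turing machine and its input, one can compute $n$ and matrices $A,N,C$ with entries in $\{-1,0,1\}$ such that (1) has the following properties.*

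1. *If the machine halts, there is a time $T$ in which any two distinct symmetric laws of $\xi$ are distinguishable.*
2. *If it does not halt, $\mu_{\rm a}$ and $\mu_{\rm b}$ are indistinguishable in every time $T$.*

*In particular, indistinguishability of $\mu_{\rm a}$ and $\mu_{\rm b}$ cannot be certified.*

We first translate distinguishability into the feasibility of integer constraints (Section III-A), and then choose constraints that describe a computation (Section III-B). By Section II, we may omit $\epsilon$.

### A. From Gaussian Noise to Integer Constraints

*1) Background:* We use standard facts on compact groups [15]. The irreducible representations of $S^3$ are $\pi_\ell$, $\ell\in\frac12\mathbb N$. The matrix $\pi_\ell(e^{\mathrm i\alpha})$ has the simple weights $m=-\ell,-\ell+1,\dots,\ell$, with eigenvalues $e^{2\mathrm im\alpha}$. The matrix coefficients of $\pi_\ell$ span the harmonic homogeneous polynomials of degree $2\ell$ on $\mathbb R^4$. We write the characters of the unit circle as $\pi_k(u)=u^{2k}$, $k\in\frac12\mathbb Z$.

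The average of a representation over a closed subgroup is the projection onto the vectors fixed by that subgroup. A finite measure is determined by its integrals against the irreducible representations (Peter–Weyl). The matrices of an irreducible representation span the full matrix algebra (Burnside).

*2) Circuits:* A *circuit* operates on complex registers $z$ and quaternion registers $q$. The first register is a quaternion initialized to $\xi$. Every other register is created with value $1$. A register passes through finitely many gates and is then *read*: its coordinates are sent to the output, and it is not used again.

Table I lists the gates. Each gate draws fresh standard Gaussians $\zeta_{\mathbb R}\in\mathbb R$, $\zeta\in\mathbb C$, $\zeta'\in\operatorname{span}(1,\mathrm j)$, or $\zeta_{\mathbb H}\in\mathbb H$. These are shared by the registers of that gate and are not sent to the output. The last column is explained below.

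**Table I. Gates and their conditions.**

| Gate | Action | Condition on labels |
|---|---|---|
| sign | multiply one register by $\zeta_{\mathbb R}$ | its label is an integer |
| sum | $z_e\leftarrow\zeta z_e$ for $e\in I_+$; $z_e\leftarrow\bar\zeta z_e$ for $e\in I_-$ | $\sum_{I_+}k_e=\sum_{I_-}k_e$ |
| bound | $q\leftarrow\zeta q$, $z\leftarrow\zeta z$ | $\lvert k\rvert\le\ell$ |
| parity | $q\leftarrow\zeta\zeta'q$, $z\leftarrow\zeta z$ | $\lvert k\rvert\le\ell$ and $k\equiv\ell \pmod 2$ |
| copy | left-multiply $q,q'$ by $\zeta_{\mathbb H}$ | $\ell=\ell'$ |
| triangle | left-multiply $q,q',q''$ by $\zeta_{\mathbb H}$ | $\lvert\ell-\ell'\rvert\le\ell''\le\ell+\ell'$ |

We impose two conventions. The first gate of every register is a sign gate. Before each gate, every quaternion register involved is left-multiplied by its own fresh standard Gaussian quaternion, whose coordinates *are* sent to the output. We call these quaternions *public*.

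Our circuits consist of a finite prelude followed by endless repetitions of one finite *round*. A fixed number of registers is handed from each round to the next. The first register is read in the first round.

**Lemma 1.** *From such a circuit, one can compute $A,N,C$ with entries in $\{-1,0,1\}$ such that $(CX_t)$ is the output of the circuit, with zeros inserted at fixed times.*

*Proof.* Use a workspace $w$ that holds the live registers, a scratch copy of each, a constant cell equal to $1$, and an output cell. We split the circuit into instructions $w\leftarrow(A_i+\eta N_i)w$, each using one fresh scalar $\eta$.

Creating, moving, and reading registers are coordinate copies, with reading done one coordinate at a time. To multiply registers by a Gaussian $\sum_\beta\eta_\beta e_\beta$, where the $e_\beta$ are basis quaternions, first move them to scratch and clear them. Then use one instruction per $\beta$ to add $\eta e_\beta$ times the scratch value, or $\eta\bar e_\beta$ times it for a conjugate. Multiplication by $e_\beta$ is a signed permutation. For a public quaternion, the same instruction writes $\eta$ times the constant cell into the output cell. Instructions without output clear that cell.

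Now take one copy of the workspace for each instruction of the prelude and of the round. Let $A$ and $N$ map block $i$ to the block of the next instruction by $A_i$ and $N_i$, where the last instruction of the round is followed by its first. Let $C$ sum the output cells. Starting in the first block, only one block is nonzero at any time, and it holds the current workspace. ∎

*3) The Surviving Fourier Coefficients:* Stop the circuit after $R\ge1$ rounds, at time $T_R\geq R$. A *labeling* assigns some $\ell\in\frac12\mathbb N$ to every quaternion register created so far, and some $k\in\frac12\mathbb Z$ to every complex one. Registers not yet read must have label $0$. The labeling is *feasible* if it satisfies the conditions of all executed gates. We denote the label of the first register by $\ell_0$.

**Lemma 2.**

1. *If every integer $\ell_0\ge0$ occurs in a feasible labeling, any two distinct symmetric laws of $\xi$ are distinguishable in time $T_R$.*
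2. *If no feasible labeling has $\ell_0=1$, then $\mu_{\rm a}$ and $\mu_{\rm b}$ are indistinguishable in time $T_R$.*

*Proof.* The norm and direction of each Gaussian in the circuit are independent. The direction is uniform on a subgroup of $S^3$, namely $\{\pm1\}$, a circle, or $S^3$. Norms and directions multiply separately.

*Step 1: single gates.* Fix a labeling, and let $\pi_e$ be the representation assigned to register $e$. For a gate $g$, let $u_{g,e}$ be the direction by which it multiplies $e$, and put

$$E_g=\mathbb E\Big[\bigotimes_{e\in g}\pi_e(u_{g,e})\Big].$$

We claim that all $E_g$ are nonzero if and only if the labeling is feasible.

The element $-1$ acts as $(-1)^{2\ell}$ or $(-1)^{2k}$. This settles the sign gates, so we may assume integer labels. The sum gate averages a character of the circle. The bound gate gives the projection $P_{-k}$ onto weight $-k$. The copy and triangle gates project onto the invariant vectors of a tensor product, and their conditions are the Clebsch–Gordan rule.

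The parity gate gives $P_{-k}P'$, where $P'$ averages over the circle $e^{\mathrm j\alpha}$. Realize $\pi_\ell$ on the spherical harmonics of degree $\ell$ on the sphere of imaginary unit quaternions, on which $S^3$ acts by conjugation. The range of $P'$ is spanned by $\mathcal L_\ell(y)$, where $\mathcal L_\ell$ is the Legendre polynomial and $y$ is the $\mathrm j$-coordinate. A half-turn about the $\mathrm i$-axis multiplies this function by $(-1)^\ell$, so it has only weights congruent to $\ell$ modulo $2$. On the equator of that axis, it equals

$$\mathcal L_\ell(\cos\alpha)=4^{-\ell}\sum_{j=0}^{\ell}\binom{2j}{j}\binom{2\ell-2j}{\ell-j}e^{\mathrm i(\ell-2j)\alpha}.$$

Hence all such weights between $-\ell$ and $\ell$ occur. This proves the claim.

*Step 2: the whole circuit.* Let $Z_e$ be the final value of register $e$, with $Z_0$ that of the first register. For $\omega\in\mathbb R$, define

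$$\Phi=|Z_0|^{\mathrm i\omega}\bigotimes_e\pi_e(Z_e/|Z_e|),$$

and set $\Phi=0$ if $Z_0=0$. This is a bounded function of the output, because unread registers have label $0$.

Let $\rho=(\rho_{g,e})$ collect the directions of the public quaternions. It is also a function of the output, and is uniform on a product of spheres whatever the law of $\xi$. Put $U_g(\rho)=\bigotimes_e\pi_e(\rho_{g,e})$, where $e$ runs over the quaternion registers of $g$. Number the gates $1,\dots,G$ in order of execution, and extend all operators by the identity on the other registers. For two laws $\mu,\nu$ of $\xi$, independence gives

$$\mathbb E_\mu[\Phi\mid\rho]-\mathbb E_\nu[\Phi\mid\rho]=c(\omega)\,E_GU_G(\rho)\cdots E_1U_1(\rho)\,E_0,\tag{2}$$

where

$$E_0=\int_{x\neq0}|x|^{\mathrm i\omega}\pi_{\ell_0}(x/|x|)\,(\mu-\nu)(\mathrm dx).$$

The scalar $c(\omega)$ comes from the norms of the Gaussians applied to the first register. It is a product of factors $2^{\mathrm i\omega/2}\Gamma(\frac{d+\mathrm i\omega}2)/\Gamma(\frac d2)$ with $d\in\{1,2,4\}$, so it is nonzero.

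We claim that (2) is nonzero for some $\rho$ whenever $E_0,\dots,E_G$ are all nonzero. Suppose instead that it vanishes for all $\rho$. It is linear in each matrix $\pi_e(\rho_{g,e})$ separately. By Burnside's theorem, it then vanishes when these matrices are replaced by arbitrary ones. For each $g\ge0$, choose vectors such that

$$\Big\langle\bigotimes_{e\in g}v'_{g,e},\;E_g\bigotimes_{e\in g}v_{g,e}\Big\rangle\neq0,\tag{3}$$

where $g=0$ is regarded as a gate on the first register. Replace $\pi_e(\rho_{g,e})$ by the map $v\mapsto\langle v'_{g^-,e},v\rangle v_{g,e}$. Here $g^-$ is the previous gate on $e$; if there is none, use any unit vector in place of $v'_{g^-,e}$. One matrix element of the resulting operator is the product of the numbers (3), a contradiction. By continuity, (2) is in fact nonzero on a set of positive measure.

*Step 3: the two statements.* Let $\mu\neq\nu$ be symmetric. They differ on $\mathbb H\setminus\{0\}\cong(0,\infty)\times S^3$. By uniqueness of Fourier transforms on this group, $E_0\ne0$ for some $\omega$ and $\ell_0$. Symmetry forces $\ell_0$ to be an integer. A feasible labeling with this $\ell_0$ makes (2) nonzero, which proves the first statement.

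Under $\mu_{\rm a}$ and $\mu_{\rm b}$, the norm $|\xi|$ has the same law and is independent of the direction of $\xi$. Thus all norms in the circuit have the same joint law and are independent of all directions. It remains to compare the conditional laws, given $\rho$, of the directions of the read registers. The differences of their Fourier coefficients are given by (2) with $\omega=0$.

The direction of $\xi$ has density $4u_1^2$ or $4u_2^2$ on $S^3$. Since $u_1^2-u_2^2$ is harmonic of degree $2$, we have $E_0=0$ unless $\ell_0=1$. If $\ell_0=1$, the labeling is infeasible by assumption, so some $E_g$ vanishes. All Fourier coefficients therefore agree, which proves the second statement. ∎

### B. From Integer Constraints to Computation

*1) Background:* A *queue automaton* has a finite state set $S$, a start state, a halting state, an alphabet $\{1,\dots,b-1\}$, and an initial word of length $p\ge1$. In each step it removes the first letter of its queue. Depending on that letter and its state, it changes state and appends a word of length at most $m$, where $m\geq1$. It *halts* if it reaches the halting state. A Turing machine with its input can be effectively converted into a queue automaton that halts exactly when the machine does, for instance through tag systems [16].

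We pad the automaton with a new letter $0$. Every appended word is filled with zeros to length $m$. On reading $0$, or on reading any letter in the halting state, the automaton keeps its state and appends $m$ zeros. The padded automaton never runs out of letters, and it reaches the halting state if and only if the original does.

A *rule* $\tau$ is a pair of a state and a letter $a(\tau)$. Let $\operatorname{src}(\tau),\operatorname{tgt}(\tau)\in\mathbb Z^S$ be the unit vectors of its old and new states. Let $\beta(\tau)$ be its appended word, read as a base-$b$ integer with the first letter least significant. Let $w$ be the initial word, read in the same way. We add a rule *stop*, whose source is the halting state and for which $\operatorname{tgt}$, $a$, and $\beta$ are zero.

*2) The Constraints:* The unknowns are integers $\ell_t,c_t,u_{t,\tau},x_t,y_t$ and vectors $s_t\in\mathbb Z^S$. Informally, $u_t$ selects a rule, $x_t$ lists the letters still to be read, and $y_t$ lists those still to be appended. For $0\le t<R$, we require

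$$s_t=\sum_\tau u_{t,\tau}\operatorname{src}(\tau),\qquad s_{t+1}=\sum_\tau u_{t,\tau}\operatorname{tgt}(\tau),\qquad c_t=\sum_\tau u_{t,\tau},\tag{4}$$

$$x_t=b\,x_{t+1}+\sum_\tau u_{t,\tau}a(\tau),\qquad y_t=b^my_{t+1}+\sum_\tau u_{t,\tau}\beta(\tau),\tag{5}$$

$$\max\big(|u_{t,\tau}|,\,|c_t-u_{t,\tau}|,\,|c_t|\big)\le\ell_t,\qquad c_t\equiv\ell_t \ (\mathrm{mod}\ 2),\qquad0\le\ell_{t+1}\le2\ell_t.\tag{6}$$

The boundary conditions are

$$s_{0,i}=0\ \ (i\neq\mathrm{start}),\qquad x_0=w\,s_{0,\mathrm{start}}+b^py_0,\tag{7}$$

$$(\ell_R,s_R,x_R,y_R)=0.\tag{8}$$

**Lemma 3.**

1. *If (4)–(8) have a solution with $\ell_0=1$, the padded automaton halts in fewer than $R$ steps.*
2. *If it halts, there is an $R\geq1$ for which (4)–(8) have a solution with any prescribed integer $\ell_0\ge0$.*

*Proof.* Let $\ell_0=1$. Then $c_0=\pm1$ by (6). Negating all unknowns except the $\ell_t$ preserves the constraints, so we may assume $c_0=1$. By (4) and (7), $s_0$ is the unit vector of the start state.

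Suppose that $\ell_t=c_t=1$. By (6), every $u_{t,\tau}$ is $0$ or $1$, so $u_t$ selects exactly one rule $\tau_t$. If it is not *stop*, then $s_{t+1}$ is a unit vector. Hence $t+1<R$ by (8), and $c_{t+1}=1$ by (4). Now $\ell_{t+1}$ is odd and at most $2$, so $\ell_{t+1}=1$. By induction, we obtain rules $\tau_0,\dots,\tau_{t^*-1}$, with $t^*<R$, that lead from the start state to the halting state.

It remains to check that these rules read the correct letters. For $t<t^*$, iterate (5) and substitute into (7). Since $p+mt\ge t+1$,

$$\sum_{i\le t}a(\tau_i)b^i\equiv w+b^p\sum_{i<t}\beta(\tau_i)b^{mi}\pmod{b^{t+1}}.$$

Thus $a(\tau_t)$ is the letter in position $t$, counting from $0$, of the initial word followed by the words appended by $\tau_0,\dots,\tau_{t-1}$. By induction, $\tau_t$ is the rule that the automaton uses at step $t$. This proves the first statement.

Now suppose that the automaton halts. Let $a_t$ be the letter it reads at step $t$, and $\beta_t$ the value of the word it appends. Only finitely many nonzero letters are ever appended. We can therefore choose $t^*$ such that the automaton has halted by step $t^*$ and $a_t=\beta_t=0$ for $t\ge t^*$. Put $R=t^*+1$.

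For odd $\ell_0$, select the true rules before $t^*$ and *stop* at $t^*$. Set $\ell_t=1$ for $0<t<R$, set $\ell_R=0$, and let

$$x_t=\sum_{i\ge t}a_ib^{i-t},\qquad y_t=\sum_{i\ge t}\beta_ib^{m(i-t)}.$$

With $s_t$ and $c_t=1$ given by (4), all constraints hold. For even $\ell_0$, set every other unknown to zero. ∎

*Proof of Theorem 1.* We build a circuit whose feasible labelings are the solutions of (4)–(8). Use a quaternion register $q_t$ for $\ell_t$, where $q_0$ holds $\xi$. Use a complex register for every other scalar unknown and for every difference $c_t-u_{t,\tau}$.

All equations in (4), (5), and (7), and those defining the differences, are homogeneous with integer coefficients. A term $jk$ can be replaced by $|j|$ auxiliary unknowns, each equated to $k$. Sum gates therefore impose all these equations. Bound and parity gates impose the first two conditions in (6). For the third, take an auxiliary quaternion $\tilde q_t$. Apply a copy gate to $(q_t,\tilde q_t)$ and a triangle gate to $(q_t,\tilde q_t,q_{t+1})$.

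The prelude creates the registers of $s_0,x_0,y_0$, imposes (7), and reads its auxiliary registers. Round $t$ creates its remaining registers and imposes (4)–(6). It then reads all live registers except those of $\ell_{t+1},s_{t+1},x_{t+1},y_{t+1}$. After $R$ rounds, the rule that unread registers have label $0$ is exactly (8).

Lemma 1 provides $A,N,C$. If the automaton halts, Lemmas 3(2) and 2(1) give the first claim. If it does not, Lemmas 3(1) and 2(2) give indistinguishability in time $T_R$ for every $R$, and hence in every time. ∎

**Remark 1.** Replacing $N$ by $\sigma N$, or $(A,N)$ by $(\sigma A,\sigma N)$, multiplies each $CX_t$ in this construction by a deterministic power of $\sigma>0$. The undecidability therefore persists for arbitrarily weak process noise and for mean-square stable systems.

### C. Horizons and Initial States

With additive Gaussian noise, the Cayley–Hamilton theorem shows that the horizon $n-1$ always suffices. For (1), there is no such bound.

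**Corollary 1.** *There is no computable function $T(n)$ with the following property: whenever $A,N,C$ have entries in $\{-1,0,1\}$ and $\mu_{\rm a},\mu_{\rm b}$ are distinguishable for (1), they are distinguishable in time $T(n)$.*

*Proof.* Suppose there is one. Given an automaton, construct its system and put $R=T(n)+1$. If the automaton halts, $\mu_{\rm a}$ and $\mu_{\rm b}$ are distinguishable in time $T_R\ge T(n)$. By Lemmas 2(2) and 3(1), the padded automaton halts in fewer than $R$ steps. Simulating $R$ steps would thus decide halting. ∎

This applies to data-driven methods such as the two-sample test of [3]. Whatever computable rule selects the horizon from the dimension, there is a system for which $\mu_{\rm a}$ and $\mu_{\rm b}$ are distinguishable but the recorded trajectories have exactly the same law. Collecting more trajectories does not help.

The next result concerns the question, raised in [3, Section II-C], of when noise makes two states distinguishable.

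**Corollary 2.** *Fix $\delta\in(0,1]$. Let $(\eta'_t)$ be i.i.d., independent of the other noises, with density $(1-\delta+\delta s^2)e^{-s^2/2}/\sqrt{2\pi}$. For the systems*

$$X_{t+1}=(A+\eta_tN+\eta_t'N')X_t,\qquad Y_t=CX_t+\epsilon_t,$$

*with entries in $\{-1,0,1\}$, it is undecidable whether two given coordinate vectors are distinguishable initial states. This remains so when they are known to be nominally indistinguishable.*

*Proof.* Add two chains of four instructions to the construction of Lemma 1, both leading into the prelude and producing no output. Each chain fills the coordinates of $\xi$ by multiplying the constant cell by noise. The first uses $\eta'$ for $\xi_1$, the second uses $\eta'$ for $\xi_2$, and all other coordinates use $\eta$. The two initial states are the constant cells at the heads of these chains.

The resulting laws of $\xi$ are $(1-\delta)\gamma+\delta\mu_{\rm a}$ and $(1-\delta)\gamma+\delta\mu_{\rm b}$. Since $\mu\mapsto\mathbb P^T_\mu$ is affine, they are distinguishable exactly when $\mu_{\rm a}$ and $\mu_{\rm b}$ are. Without noise, both chains produce $\xi=0$, and the outputs agree. ∎

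## IV. Observability

Theorem 1 concerns initial distributions on a four-dimensional affine subspace. We now allow all initial distributions. Here the obstruction is arithmetic, and it already appears over a fixed horizon.

### A. Background

Consider equations

$$Q_r(k)=c_r,\qquad r=1,\dots,J,\qquad k\in\mathbb Z^d,\tag{9}$$

where $Q_r(k)=\sum_{i,j}q_{r,ij}k_ik_j$, all coefficients are integers, and some $c_r$ is nonzero. Thus $k=0$ is never a solution, and $k$ is a solution exactly when $-k$ is.

By the Davis–Putnam–Robinson–Matiyasevich theorem [17], there is a fixed integer polynomial $p(a,\cdot)$ such that the set of $a\in\mathbb N$ for which it has no integer zero is not recursively enumerable. Introducing unknowns for products turns $p(a,\cdot)=0$ into equations of degree at most two. Homogenize them with a new unknown $k_1$, and add the equation $k_1^2=1$. It follows that, for some fixed $d$ and $J$, *the unsolvable instances of (9) are not recursively enumerable*.

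### B. Linear Systems With Angular Coordinates

Let $M_0,\dots,M_d$ be real $n_y\times n_z$ matrices. The state is $(\theta,z,\vartheta,y)$, where $\theta,\vartheta\in\mathbb T^d$, $y\in\mathbb R^{n_y}$, and $z$ lies in the open unit ball of $\mathbb R^{n_z}$. With i.i.d. standard Gaussian $\eta_t\in\mathbb R^{n_y}$, consider

$$\begin{aligned}
y_{t+1}&=M_0z_t+\eta_t,& z_{t+1}&=0,\\
\vartheta_{t+1,j}&=\theta_{t,j}+\eta_t^{\top}M_jz_t \pmod{2\pi},\qquad& \theta_{t+1}&=0,
\end{aligned}\tag{10}$$

and the output $Y_t=(\vartheta_t,y_t)$.

**Theorem 2.** *Let $T\ge1$. System (10) is distributionally observable in time $T$ if and only if*

$$M(k)=M_0+\mathrm i\sum_{j=1}^dk_jM_j\quad\text{has full column rank over }\mathbb C\text{ for every }k\in\mathbb Z^d.\tag{11}$$

*For integer matrices of a suitable fixed size, this property cannot be certified. This remains so when the nominal system is known to be observable and all initial states are known to be pairwise distinguishable.*

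The case $k=0$ of (11) is Kalman's condition. Noise adds one rank condition for every other lattice point.

*Proof.* The outputs after time $1$ are independent of $(X_0,Y_1)$ and have a fixed law, so we may take $T=1$. Put $K=\sum_jk_jM_j$. For $\lambda\in\mathbb R^{n_y}$,

$$\mathbb E\big[e^{\mathrm ik\cdot\vartheta_1+\mathrm i\lambda\cdot y_1}\mid X_0\big]=e^{-|\lambda|^2/2}\,e^{\mathrm ik\cdot\theta_0}\,e^{-|Kz_0|^2/2}\,e^{\mathrm i\lambda^\top M(k)z_0}.\tag{12}$$

Assume (11) and $\mathbb P^1_\mu=\mathbb P^1_\nu$. Fix $k$ and a bounded measurable function $g$. Let $\sigma$ be the $z$-marginal of the complex measure $g(\vartheta,y)e^{\mathrm ik\cdot\theta}(\mu-\nu)$. Since $z$ is bounded, the function

$$\Psi(w)=\int e^{\mathrm iw^\top z}e^{-|Kz|^2/2}\,\sigma(\mathrm dz)$$

is entire. By (12), $\Psi(M(k)^\top\lambda)=0$ for all real $\lambda$, and hence for all complex $\lambda$. The matrix $M(k)^\top$ is onto, so $\Psi=0$ and $\sigma=0$. As $g$ and $k$ are arbitrary, $\mu=\nu$.

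Conversely, let $M(k)v=0$ with $v\ne0$, choosing $v$ real if $k=0$. Take a nonzero real smooth function $\chi$ with compact support in the ball, and set

$$\varrho(\theta,z)=\operatorname{Re}\big(e^{-\mathrm ik\cdot\theta}e^{|Kz|^2/2}\,v^\top\nabla\chi(z)\big).$$

This function is nonzero, has integral zero, and contains only the frequencies $\pm k$ in $\theta$. Integration by parts in $z$ shows that it annihilates (12) at $k$, because $M(k)v=0$. The same holds at $-k$, because $M(-k)\bar v=0$. Its normalized positive and negative parts, with $(\vartheta_0,y_0)=0$, are therefore distinct and indistinguishable. This proves the criterion.

Given an instance of (9), let $P(k)=P_0+\sum_jk_jP_j$ be the matrix of the following linear equations in $(v_0,\dots,v_d)$:

$$v_j-k_jv_0=0\quad(1\le j\le d),\qquad\sum_{i,j}q_{r,ij}k_iv_j-c_rv_0=0\quad(1\le r\le J).$$

It has a nonzero kernel exactly when $k$ solves (9). Put

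$$M_0=P_0\otimes I_2,\qquad M_j=P_j\otimes\Omega,\qquad\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Since $\mathrm i\Omega$ has eigenvalues $\pm1$, the matrix $M(k)$ is equivalent to $P(k)\oplus P(-k)$. Hence (11) holds if and only if (9) is unsolvable.

Finally, $M_0$ is injective in all these instances because $k=0$ is not a solution. The nominal system is thus observable. For a deterministic initial state, $\mathbb E[y_1]$ determines $z_0$, and (12) then determines $\theta_0$. All initial states are therefore pairwise distinguishable. ∎

**Example 1.** Apply the construction to the single Pell equation $k_1^2-Dk_2^2=-1$. For $D=34$ it has no integer solution, so the system is observable. For $D=61$ its smallest positive solution is $(29718,3805)$, so the system is unobservable. Yet any two indistinguishable distributions then agree at all angular frequencies with $|k_1|<29718$.

**Remark 2.** The passage from $(\theta_0,z_0)$ to $Y_1$ can be viewed as a noisy measurement. Theorem 2 then says that the injectivity on distributions required of measurement noise in [3, Assumption 2] is undecidable for this family of measurements.

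### C. Elliptic Diffusions

The noise in the preceding systems is degenerate, and parts of their state are erased at each step. Neither feature is needed. Let $X$ be a diffusion on $\mathbb T^{d+3}$, with coordinates $(\alpha,\varphi,\psi,\theta)$ and $\theta\in\mathbb T^d$. We assume that its generator $L$ is uniformly elliptic, and that its coefficients are integer polynomials in the sines and cosines of the coordinates. Two of the angles are measured:

$$\mathrm dY_t=h(X_t)\,\mathrm dt+\mathrm dW_t,\qquad Y_0=0,\qquad h=(\cos\alpha,\sin\alpha,\cos\varphi,\sin\varphi),\tag{13}$$

where $W$ is a Brownian motion independent of $X$.

**Theorem 3.** *There is a $d$ such that, for every $T>0$, distributional observability in time $T$ cannot be certified on this class. This remains so when all initial states are known to be pairwise distinguishable.*

*Proof.* Fix an instance of (9). Define

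$$D_af=\partial_\psi(af),\qquad B_r=\cos\psi\;Q_r(\partial_\theta)-c_r\sin\psi\;\partial_\psi.$$

Let $L_1,L_2,\dots$ be the finite list consisting of the $B_r$ and of the operators $D_a\partial_\varphi$, where $a$ runs through $\cos\psi$, $\sin\psi$, and all $\cos\theta_i$, $\sin\theta_i$. Put

$$L=\kappa\Delta+\sum_j\cos(j\alpha)L_j.$$

We have $L1=0$. Choose the integer $\kappa$ larger than $2d+2+\sum_{r,i,j}|q_{r,ij}|$. Then $L$ is uniformly elliptic and generates a diffusion with semigroup $(\mathcal P_t)$. We show that this diffusion is observable if and only if (9) is unsolvable.

*Step 1: a solution hides a distribution.* Let $k$ solve (9), and consider the functions $\varrho=w(\alpha,\varphi)\cos(k\cdot\theta)$ with $w$ smooth. They do not depend on $\psi$, so

$$(D_a\partial_\varphi)^*\varrho=\partial_\varphi(a\,\partial_\psi\varrho)=0,\qquad B_r^*\varrho=\big(c_r-Q_r(k)\big)\cos\psi\;\varrho=0.$$

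Hence $L^*\varrho=\kappa\Delta\varrho$, and the forward equation preserves this family of functions. Multiplication by a smooth function of $(\alpha,\varphi)$ preserves it too. Every member has integral zero because $k\ne0$. It follows that the initial densities proportional to $1$ and to $1+\cos(k\cdot\theta)$ give the same finite-dimensional laws of $(\alpha_t,\varphi_t)$. They are therefore indistinguishable.

*Step 2: the observation space.* Let $\mathfrak A$ be the complex algebra of operators on trigonometric polynomials generated by $L$ and by multiplication by $e^{\pm\mathrm i\alpha}$ and $e^{\pm\mathrm i\varphi}$. Put $\mathcal O=\mathfrak A1$. We check that $\mathbb P^T_\mu=\mathbb P^T_\nu$ implies that $\mu$ and $\nu$ agree on $\mathcal O$; compare [2], [4].

By Section II, the process $\int_0^th(X_s)\,\mathrm ds$ has the same law under $\mu$ and $\nu$ on $[0,T]$. By continuity of paths, so does $h(X_t)$. For trigonometric polynomials $g_0,\dots,g_l$ in $(\alpha,\varphi)$ and $t_1+\dots+t_l\le T$, the two measures therefore agree on

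$$g_0\mathcal P_{t_1}\big(g_1\mathcal P_{t_2}(\cdots\mathcal P_{t_l}g_l)\big).$$

Differentiate at zero in $t_l$, then in $t_{l-1}$, and so on. Each difference quotient converges uniformly because it is applied to a smooth function. The measures thus agree on the functions $g_0L(g_1L(\cdots Lg_l))$, which span $\mathcal O$.

*Step 3: separating the operators.* No $L_j$ involves $\alpha$, so

$$e^{-\mathrm i\alpha}Le^{\mathrm i\alpha}-L=\kappa(2\mathrm i\partial_\alpha-1),$$

and $\partial_\alpha\in\mathfrak A$. The map $-[\partial_\alpha,[\partial_\alpha,\cdot]]$ preserves $\mathfrak A$, annihilates $\Delta$, and multiplies $\cos(j\alpha)L_j$ by $j^2$. These eigenvalues are distinct, so each $\cos(j\alpha)L_j$ lies in $\mathfrak A$. One more commutator gives $\sin(j\alpha)L_j\in\mathfrak A$, and $\cos^2+\sin^2=1$ then gives $L_j\in\mathfrak A$. Moreover,

$$e^{-\mathrm i\varphi}D_a\partial_\varphi e^{\mathrm i\varphi}-D_a\partial_\varphi=\mathrm iD_a.$$

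Thus $\mathfrak A$ contains every $B_r$, and it contains $D_a$ for $a=e^{\pm\mathrm i\psi}$ and $a=e^{\pm\mathrm i\theta_j}$.

*Step 4: generating the modes.* Write $f_{m,k}=e^{\mathrm i(m\psi+k\cdot\theta)}$, and let $e_j$ be the $j$th unit vector of $\mathbb Z^d$. Then

$$D_{e^{\pm\mathrm i\psi}}f_{m,k}=\mathrm i(m\pm1)f_{m\pm1,k},\qquad D_{e^{\pm\mathrm i\theta_j}}f_{m,k}=\mathrm im\,f_{m,k\pm e_j}.$$

Starting from $f_{0,0}=1$, we obtain $f_{m,k}\in\mathcal O$ for all $m\neq0$ and all $k$. In particular, $\mathcal O$ contains $e^{\mathrm i\alpha}$, $e^{\mathrm i\varphi}$, $e^{\mathrm i\psi}$, and all $e^{\mathrm i(\psi+\theta_j)}$. These functions separate points, so initial states are pairwise distinguishable in every instance.

For the remaining modes, we compute

$$B_rf_{1,k}=\tfrac12\big(c_r-Q_r(k)\big)f_{0,k}-\tfrac12\big(c_r+Q_r(k)\big)f_{2,k}.$$

If (9) is unsolvable, then for each $k$ some $r$ makes the first coefficient nonzero, so $f_{0,k}\in\mathcal O$. Multiplying by powers of $e^{\pm\mathrm i\alpha}$ and $e^{\pm\mathrm i\varphi}$ shows that $\mathcal O$ contains every trigonometric polynomial. By Step 2, $\mathbb P^T_\mu=\mathbb P^T_\nu$ then implies $\mu=\nu$. ∎

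**Remark 3.** The differentials of the functions that separate points in Step 4 span the complexified cotangent space everywhere. A local rank condition on $\mathcal O$ therefore holds in every instance, including the unobservable ones.

## V. Conclusion and Outlook

We have shown that Kalman's test for distributional observability has no algorithmic extension to several natural classes with state-dependent Gaussian noise. For linear systems with one multiplicative noise, indistinguishability of two initial distributions cannot be certified, and no computable horizon suffices. For linear systems with angular coordinates and for elliptic diffusions on a torus, observability cannot be certified, even when all initial states can be told apart. These results concern exact equality of laws. They leave room for sufficient conditions, and for tests at a prescribed horizon and accuracy such as that of [3].

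Three cases are not settled here. Corollary 2 uses one non-Gaussian noise, and we do not know whether distinguishability of two initial *states* is decidable for the Gaussian dynamics in (1). We also do not know whether observability of these dynamics over all distributions on $\mathbb R^n$ is decidable. Finally, Theorem 3 uses a state-dependent diffusion matrix, which leaves open the case of diffusions with polynomial drift and additive noise.
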